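# Kernel and Rich Limits of Diagonal Linear Networks: Three Regimes, Two Monotone Quantities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the result of Moroshko et al. (2020) on the implicit bias of diagonal linear networks under the exponential loss, when initialization scale and training accuracy diverge together. The kernel, intermediate and rich limits all follow, at every depth and under the original hypotheses, from the fact that two explicit quantities are nondecreasing along gradient flow. The proof needs no Grönwall estimate, no change of time variable and no KKT multipliers. Separately, we show that at depth two the rich limit needs no stability assumption.

## 1 Introduction

When many predictors fit the training data, the optimization algorithm decides which one is learned. For homogeneous networks, two answers are well established. With large **initialization** and a bounded training horizon, the network behaves like a kernel machine (Chizat et al., 2019). With fixed initialization and unbounded **training accuracy**, it approaches a stationary point of a max-margin problem in parameter space, which often favors sparsity (Lyu and Li, 2020). For regression with diagonal linear networks, Woodworth et al. (2020) found a family of penalties $Q^D_\mu$ that connects the kernel bias $\ell_2$ to the sparse bias $\ell_1$.

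Moroshko et al. (2020) obtained the corresponding picture for classification. They train a depth-$D$ diagonal network from scale $\alpha\to\infty$ down to loss $\epsilon(\alpha)\to0$. The resulting predictor maximizes the margin for $\ell_2$, $Q^D_\mu$ or $\ell_1$, according to whether $\log(1/\epsilon)/\alpha^D$ tends to $0$, $1/\mu$ or $\infty$. The last two statements assume that the support vectors are stable. Their proof has six parts, since each regime is treated once for $D=2$ and once for $D>2$.

Do the regimes need separate estimates? And what exactly does stability contribute? We answer both questions by following the integrated negative gradient $\theta(t)$ instead of the predictor.

- **Accuracy bounds the size of $\theta$.** The training accuracy minus a constant times $\alpha^D\|\theta\|_2$ never decreases. This alone gives the kernel limit.
- **Stability constrains the direction of $\theta$.** Let $\hat w$ be the limiting predictor and $z$ any competitor with margin above one. Once the support vectors have settled, $\langle\theta,z-\hat w\rangle$ never decreases, and the first fact bounds its starting value. This gives both the intermediate and the rich limit.

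**Notation.** Powers and scalar functions act on vectors coordinatewise, and $\circ$ is the coordinatewise product. A dot denotes $d/dt$. Asymptotic notation refers to $\alpha\to\infty$ with the data and depth fixed, unless stated otherwise.

## 2 Earlier arguments for the kernel and rich regimes

The only earlier proof of the three joint limits that we know is the original one. Pesme et al. (2024) and Jacobs and Montúfar (2026) characterize the max-margin bias of mirror flow for a fixed potential as $t\to\infty$, whereas here the potential changes with $\alpha$. Lyu et al. (2024) prove a kernel-to-rich transition at large initialization, but for dynamics with weight decay.

**Kernel regime.** For linear models, a standard route to the max-margin is to compare the log-loss with the length of the optimization path (Telgarsky, 2013; Gunasekar et al., 2018; Ji and Telgarsky, 2021). Moroshko et al. also have this inequality. To apply it to the predictor, they first prove a Grönwall bound, then split the velocity into a linear part and a remainder, and integrate the remainder. We read the inequality as a bound on $\theta$, which makes these steps unnecessary.

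**Intermediate and rich regimes.** The original proof builds KKT multipliers as upper limits of integrated residuals. It verifies complementary slackness by reparametrizing and splitting those integrals. We compare directly with a competitor whose margin is slightly too large, so that only the sign of one derivative matters. The idea of inflating a competitor comes from Ji et al. (2020), who used it for gradient descent on linear models. Sun et al. (2023) carried it over to homogeneous mirror maps.

The formula for the predictor in terms of $\theta$ is due to Woodworth et al. (2020) and is also used by Moroshko et al. We rederive it, along with everything else we need.

## 3 The depth-$D$ model

Fix an integer $D\ge2$ and data $x_1,\dots,x_N\in\mathbb R^d$, with each label absorbed into its input. We assume separability:
$$\gamma_2:=\max_{\|z\|_2=1}\min_n x_n^\top z>0 .$$
The parameters $u=(u_+,u_-)\in\mathbb R^{2d}$ follow gradient flow on the exponential loss:
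$$w=u_+^D-u_-^D,\qquad \mathcal L=\frac1N\sum_{n=1}^N e^{-x_n^\top w},\qquad \dot u=-\nabla_u\mathcal L,\qquad u(0)=\alpha\mathbf 1 .$$
The *margin* is $\gamma=\min_n x_n^\top w$ and the *training accuracy* is $\tilde\gamma=\log(1/\mathcal L)$. Thus $\tilde\gamma(0)=0$, and $e^{-\gamma}/N\le\mathcal L\le e^{-\gamma}$ gives
$$\tilde\gamma-\log N\le\gamma\le\tilde\gamma . \tag{1}$$

Define
$$h(y)=\begin{cases}e^{y}-e^{-y}, & y\in\mathbb R,\quad D=2,\\[2pt] (1-y)^{-\frac D{D-2}}-(1+y)^{-\frac D{D-2}}, & |y|<1,\quad D>2.\end{cases}$$
In both cases $h$ is an odd increasing bijection onto $\mathbb R$, given on its domain by a power series with nonnegative coefficients. Hence
$$h'\ge\kappa:=h'(0), \tag{2}$$
where $\kappa=2$ for $D=2$ and $\kappa=2D/(D-2)$ for $D>2$.

The penalty of Woodworth et al. is
$$Q^D_\mu(z)=\sum_{i=1}^d q(z_i/\mu),\qquad q(y)=\int_0^y h^{-1}(r)\,dr .$$
For $D=2$ this reads $q(y)=2-\sqrt{4+y^2}+y\operatorname{arcsinh}(y/2)$. The function $Q^D_\mu$ is strictly convex, and $\mu\nabla Q^D_\mu(z)=h^{-1}(z/\mu)$.

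## 4 Theoretical Analysis: The Three Limits

Lemma 1 and Theorems 2, 4 and 5 below correspond, in order, to Lemma 3 and Theorems 4, 6 and 7 of Moroshko et al. (2020). The three theorems together form their main result. The lemma ensures that every accuracy is eventually reached.

**Lemma 1.** *The flow exists for all $t\ge0$, the loss is strictly decreasing, and*
$$\mathcal L(t)\le\frac1{1+2D^2\alpha^{2D-2}\gamma_2^2\,t}.$$

See Appendix C for the proof. Given a stopping loss $\epsilon(\alpha)\in(0,1]$ with $\epsilon(\alpha)\to0$, put $S(\alpha)=\log(1/\epsilon(\alpha))$, and let $T_\alpha$ be the time at which $\tilde\gamma=S(\alpha)$. By (1), $\gamma(T_\alpha)\sim S(\alpha)$. So for large $\alpha$,
$$\hat w_\alpha:=\frac{w(T_\alpha)}{\gamma(T_\alpha)}\ \in\ P:=\{z:\ x_n^\top z\ge1\text{ for all }n\}.$$
We write $\hat w=\lim_{\alpha\to\infty}\hat w_\alpha\in P$. Moroshko et al. assume throughout that this limit exists. We assume it only as part of Condition 3.

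**The kernel regime.** Below accuracy $\alpha^D$, no further hypothesis is needed.

**Theorem 2.** *If $S(\alpha)=o(\alpha^D)$, then $\hat w$ exists and $\hat w=\operatorname{argmin}_{z\in P}\|z\|_2$.*

The proof is in Appendix D.1.

**Leaving the kernel regime.** The other two limits assume that, after a burn-in accuracy $s(\alpha)$, the points that are not support vectors of $\hat w$ stay away from the margin.

**Condition 3 (Stability after $s$).** *The limit $\hat w$ exists, and there is a constant $\rho>1$ such that, for all large $\alpha$ and all $k$ with $x_k^\top\hat w>1$,*
$$\frac{x_k^\top w(t)}{\gamma(t)}\ge\rho\qquad\text{whenever}\quad s(\alpha)\le\tilde\gamma(t)\le S(\alpha).$$

With $s(\alpha)=o(\alpha^D)$, this is Condition 5 of Moroshko et al., whose $\epsilon^\star$ is $e^{-s}$. Letting $s$ and $\rho$ depend on $k$ changes nothing, since we can take the largest $s$ and the smallest $\rho$.

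**Theorem 4.** *Suppose $\alpha^D/S(\alpha)\to\mu\in(0,\infty)$ and Condition 3 holds with $s(\alpha)=o(\alpha^D)$. Then $\hat w=\operatorname{argmin}_{z\in P}Q^D_\mu(z)$.*

The proof is in Appendix D.2.

**The rich limit.** Beyond accuracy $\alpha^D$, the penalty becomes the $\ell_1$ norm.

**Theorem 5.** *Suppose $S(\alpha)/\alpha^D\to\infty$ and Condition 3 holds with $s(\alpha)=o(\alpha^D)$. Then $\hat w\in\operatorname{argmin}_{z\in P}\|z\|_1$. For $D=2$, it suffices that $s(\alpha)=o\big(\alpha^2\log(S(\alpha)/\alpha^2)\big)$.*

The proof is in Appendix D.3.

**Depth two.** Moroshko et al. ask whether $S(\alpha)/\alpha^D\to\infty$ is by itself enough to reach the rich limit. For $D=2$ it is.

**Proposition 6.** *If $D=2$ and $S(\alpha)/\alpha^2\to\infty$, then $\|\hat w_\alpha\|_1\to\min_{z\in P}\|z\|_1$.*

This addition is proved in Appendix E and is not used for the three theorems.

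## 5 Discussion

The proof shows where each hypothesis enters. Reaching accuracy $S$ moves $\theta$ by at most a constant times $S/\alpha^D$, and the model is nearly linear while $\theta$ is small. This accounts for the threshold $\alpha^D$.

The same bound shows that the burn-in contributes $O(s/\alpha^D)$ to $\theta$, and this contribution must be negligible next to the final size of $\theta$. In the rich regime, that size is of order $1$ for $D>2$ and of order $\log(S/\alpha^2)$ for $D=2$. This accounts for the weaker hypothesis at depth two in Theorem 5. The rich regime without stability for $D>2$ is not addressed here.

# Appendix

## A Outline

Appendix B introduces $\theta$. Appendix C proves the two monotonicity lemmas and the loss bound. Appendix D deduces the three theorems. Appendix E proves the supplementary Proposition 6.

## B Preliminaries

Let $p_n=e^{-x_n^\top w}/(N\mathcal L)$ be the share of the loss carried by $x_n$, and let $g=\sum_n p_nx_n$. Then $-\nabla_w\mathcal L=\mathcal Lg$ and $\dot{\tilde\gamma}=\langle g,\dot w\rangle$. Since $p$ is a probability vector and $N\mathcal L\ge e^{-\gamma}$,
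$$\langle g,z\rangle\ge\min_n x_n^\top z\ \text{ for all }z,\qquad \|g\|_2\ge\gamma_2,\qquad p_k\le e^{\gamma-x_k^\top w}. \tag{3}$$

The flow exists for all time, because $\int_0^t\|\dot u\|_2^2=1-\mathcal L(t)\le1$ gives $\|u(t)-u(0)\|_2\le\sqrt t$. It reads
$$\dot u_\pm=\pm D\mathcal L\,u_\pm^{D-1}\circ g .$$
The derivative of each coordinate is that coordinate times a continuous function, so all coordinates stay positive. Define
$$\theta(t)=c\int_0^t\mathcal L\,g\,dt',\qquad c=\begin{cases}4,&D=2,\\ D(D-2)\alpha^{D-2},&D>2.\end{cases}$$
Then $2\log(u_\pm/\alpha)=\pm\theta$ for $D=2$, and $(u_\pm/\alpha)^{2-D}=\mathbf 1\mp\theta$ for $D>2$. Indeed, in each identity the two sides agree at $t=0$ and have the same derivative. In particular, every $\theta_i$ lies in the domain of $h$, and
$$w=\alpha^Dh(\theta). \tag{4}$$
We write $\theta_\alpha=\theta(T_\alpha)$.

## C Auxiliary lemmas

### C.1 Accuracy bounds the size of $\theta$

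**Lemma 7.** *For all $t\ge0$,* $\displaystyle\ \|\theta(t)\|_2\le\frac{\tilde\gamma(t)}{\kappa\gamma_2\alpha^D}$.

*Proof of Lemmas 7 and 1.* By (4), (2) and (3),
$$\dot{\tilde\gamma}=\alpha^Dc\,\mathcal L\sum_i h'(\theta_i)\,g_i^2\ \ge\ \kappa\alpha^Dc\,\mathcal L\,\|g\|_2^2\ \ge\ \kappa\gamma_2\alpha^D\|\dot\theta\|_2 .$$
Integrating from $0$ proves Lemma 7. The first inequality also gives
$$\frac d{dt}\frac1{\mathcal L}=\frac{\dot{\tilde\gamma}}{\mathcal L}\ge\kappa c\,\alpha^D\gamma_2^2=2D^2\alpha^{2D-2}\gamma_2^2,$$
which proves Lemma 1 because $\mathcal L(0)=1$. ∎

### C.2 Stability constrains the direction of $\theta$

Call $z$ *strictly feasible* if $\min_n x_n^\top z>1$. Such points are dense in $P$, since $(1+\delta)z$ is strictly feasible for all $z\in P$ and $\delta>0$.

Replacing $s(\alpha)$ by $\max(s(\alpha),\alpha)$ preserves Condition 3 and the growth hypotheses of Theorems 4 and 5. We therefore assume that $s(\alpha)\to\infty$.

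**Lemma 8.** *Under Condition 3, for each strictly feasible $z$ and all sufficiently large $\alpha$,*
$$\langle\theta_\alpha,z-\hat w\rangle\ \ge\ -\frac{\|z-\hat w\|_2}{\kappa\gamma_2}\cdot\frac{s(\alpha)}{\alpha^D}.$$

*Proof.* Let $t_0\le T_\alpha$ be the time at which $\tilde\gamma=\min(s,S)$. For $t_0<t\le T_\alpha$ and large $\alpha$, (1) gives $\gamma\ge s-\log N>0$. By (3) and Condition 3, every $k$ with $x_k^\top\hat w>1$ then satisfies
$$p_k\le e^{-(\rho-1)(s-\log N)}\longrightarrow0 .$$
Every other $k$ has $x_k^\top\hat w=1$. Hence $\langle g,\hat w\rangle=1+o(1)$ uniformly on $(t_0,T_\alpha]$, whereas $\langle g,z\rangle\ge\min_n x_n^\top z>1$.

Since $\dot\theta$ is a positive multiple of $g$, the quantity $\langle\theta,z-\hat w\rangle$ is nondecreasing on $[t_0,T_\alpha]$ for large $\alpha$. At $t_0$ it obeys the stated bound, by Cauchy–Schwarz and Lemma 7. ∎

## D Proofs for all $D\ge2$

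Put $m_\alpha=\gamma(T_\alpha)/\alpha^D$. By (4) and (1),
$$h(\theta_\alpha)=m_\alpha\hat w_\alpha,\qquad m_\alpha\sim S(\alpha)/\alpha^D. \tag{5}$$

### D.1 Kernel regime (Theorem 2)

Lemma 7 gives $\|\theta_\alpha\|_2\le(1+o(1))\,m_\alpha/(\kappa\gamma_2)\to0$. Since $h(y)/y\to\kappa$ as $y\to0$, (5) yields
$$\|\hat w_\alpha\|_2=(\kappa+o(1))\frac{\|\theta_\alpha\|_2}{m_\alpha}\le\frac{1+o(1)}{\gamma_2}.$$
Now $\hat w_\alpha\in P$ and $\min_{z\in P}\|z\|_2=1/\gamma_2$. So $\hat w_\alpha$ stays bounded, and each of its limit points is the unique point of minimum norm in the closed convex set $P$. ∎

### D.2 Intermediate regime (Theorem 4)

By (5), $\theta_\alpha\to h^{-1}(\hat w/\mu)=\mu\nabla Q^D_\mu(\hat w)$. Let $z$ be strictly feasible. Convexity and the limit of Lemma 8 give
$$Q^D_\mu(z)-Q^D_\mu(\hat w)\ \ge\ \langle\nabla Q^D_\mu(\hat w),z-\hat w\rangle\ \ge\ 0 .$$
By density, $\hat w$ minimizes $Q^D_\mu$ on $P$. The minimizer is unique by strict convexity. ∎

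### D.3 Rich regime (Theorem 5)

Let $b_\alpha=\log(S(\alpha)/\alpha^2)$ for $D=2$, and $b_\alpha=1$ for $D>2$. In every case of the theorem, $m_\alpha\to\infty$ and $s(\alpha)=o(\alpha^Db_\alpha)$.

As $y\to\infty$, we have $h^{-1}(y)=\log y+o(1)$ for $D=2$, and $h^{-1}(y)\to1$ for $D>2$. Thus $h^{-1}(rm_\alpha)/b_\alpha\to1$ for each fixed $r>0$. Because $h^{-1}$ is odd and increasing, (5) implies
$$\frac{\theta_{\alpha,i}}{b_\alpha}\to\operatorname{sign}\hat w_i\ \text{ if }\hat w_i\ne0,\qquad \limsup_{\alpha\to\infty}\frac{|\theta_{\alpha,i}|}{b_\alpha}\le1\ \text{ for every }i .$$
Let $z$ be strictly feasible. Dividing Lemma 8 by $b_\alpha$ gives
$$0\ \le\ \limsup_{\alpha\to\infty}\frac{\langle\theta_\alpha,z-\hat w\rangle}{b_\alpha}\ \le\ \|z\|_1-\|\hat w\|_1 .$$
By density, $\hat w$ minimizes $\|\cdot\|_1$ on $P$. ∎

This completes the proof of the main result.

## E Depth two without stability (Proposition 6)

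The first step below is the normalized-margin monotonicity of Lyu and Li (2020), reproved in our notation. The second is an exponential-weights potential bound. Chizat and Bach (2020, Proposition 6) use a related mirror-ascent argument to bound the margin of the best iterate.

Let $D=2$ and $\gamma_1=\max_{\|z\|_1=1}\min_n x_n^\top z$, so that $\min_{z\in P}\|z\|_1=1/\gamma_1$. Put
$$R=2\alpha^2\sum_i\cosh\theta_i,\qquad \beta=\tilde\gamma-\log N,\qquad a=\langle g,w\rangle .$$
Then $\dot R=4\mathcal La$, and $R$ is at least each of $\|w\|_1$, $\alpha^2e^{\|\theta\|_\infty}$ and $R(0)=2d\alpha^2$. Since $x_n^\top w=\beta-\log p_n$, the difference $a-\beta$ is the entropy of $p$ and lies in $[0,\log N]$.

**Monotonicity.** By Cauchy–Schwarz and $|\sinh|\le\cosh$,
$$\dot\beta=4\mathcal L\sum_i2\alpha^2\cosh(\theta_i)\,g_i^2\ge\frac{4\mathcal La^2}{R}.$$
Hence $R\dot\beta-\beta\dot R\ge4\mathcal La(a-\beta)\ge0$ whenever $\beta\ge0$. Since $\beta$ is increasing and $\beta(T_\alpha)>0$ for large $\alpha$, on all of $[0,T_\alpha]$ we have
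$$\frac\beta R\le\frac{\beta(T_\alpha)}{R(T_\alpha)}\le\frac1{\|\hat w_\alpha\|_1},\qquad\text{and so}\qquad \frac aR\le K_\alpha:=\frac1{\|\hat w_\alpha\|_1}+\frac{\log N}{2d\alpha^2}.$$

**Potential bound.** Let $\Lambda=\log(R(T_\alpha)/\alpha^2)$ and $\tau=4\int_0^{T_\alpha}\mathcal L\,dt$. By (3), pairing $\theta_\alpha$ with a unit $\ell_1$ vector of margin $\gamma_1$ gives $\gamma_1\tau\le\|\theta_\alpha\|_\infty\le\Lambda$. Integrating $\dot R/R\le4\mathcal LK_\alpha$ then gives
$$\Lambda-\log(2d)\le K_\alpha\tau\le K_\alpha\Lambda/\gamma_1 .$$
Finally, $R(T_\alpha)\ge\|w(T_\alpha)\|_1\ge\gamma(T_\alpha)/\gamma_1$, so $\Lambda\to\infty$. Therefore $\liminf K_\alpha\ge\gamma_1$, which means $\limsup\|\hat w_\alpha\|_1\le1/\gamma_1$. The matching lower bound holds because $\hat w_\alpha\in P$. ∎
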